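# How Many Samples Does Noncompliance Cost?

Claude

*Autonomous unpublished manuscript*

## TRACE: Telescoping Residuals for Abstention and Certified Effects

**Abstract.** In a bandit with noncompliance, a treatment policy must be learned from recommendations that people may ignore. The main theorem for BRACE (Della Penna, 2026) states that $\tilde O(KL^2/(\nu_{\min}\Delta^2))$ rounds identify the best policy in a finite class $\Pi$. Here $K$ is the number of treatments, $L$ bounds the inverse compliance matrices, $\nu_{\min}$ is the smallest of $S$ context probabilities, and $\Delta$ is the policy gap.

We replace this product by a sum. Our algorithm, TRACE, has no tuning parameters and needs
$$\tilde O\Big(KL^2\Big[\frac{\log(|\Pi|/\delta)}{\Delta^2}+\min\Big\{\frac1{\nu_{\min}},\frac S\Delta\Big\}\Big]\Big)$$
rounds. Its confidence sequences are valid without any rank condition, and it still identifies the optimum when a small mass of contexts has singular compliance. We prove lower bounds for all adaptive algorithms. They match this rate up to logarithmic factors for every fixed $K$ and all $L\ge2$, and for arbitrary $K$ once $L$ exceeds a constant multiple of $\log^2(KS)$. The second term is needed even to choose between two policies.

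## 1. Introduction

A trial that randomizes advice measures the value of that advice directly. The value of the treatment itself must be recovered through the compliance matrix, which records how advice turns into treatment. This matrix is unknown and may differ across contexts. We ask how many observations its presence costs.

Della Penna [1] distinguishes three goals: the best recommendation policy (**REC**), the best treatment policy (**TRT**), and anytime-valid inference on policy values (**INF**). Theorem 6.3 of [1] gives valid intervals for the BRACE algorithm. When every compliance matrix is invertible, it also states the identification time
$$\tau_{\rm str}=\tilde O\Big(\frac{KL^2}{\nu_{\min}\Delta^2}\Big).\tag{1}$$
REC is an ordinary contextual bandit problem, for which sharper results already exist. This paper concerns TRT and INF.

### Two Separate Costs

The bound (1) pays to estimate every context to accuracy $\Delta$. A policy value is an average, so independent errors should cancel across contexts. The obstacle is that inverting an estimated matrix creates bias, and bias need not cancel.

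We show that about $KL^2$ observations in a context suffice to make this bias negligible, and to verify from the data that it is negligible. That is about $L^2$ observations per matrix row, which for large $K$ is far too few to estimate the rows in $\ell_1$. The remaining error averages out, so the price of accuracy $\Delta$ is paid once for the whole population.

There are three contributions.

1. We give an estimator whose bias term is controlled by an observed matrix, and use that matrix as a certificate (Section 4).
2. We prove coverage, a width bound, and an additive identification time (Theorem 5.4). For $S$ equally likely contexts and a class of polynomial size, the rate falls from $KL^2S/\Delta^2$ to $KL^2(S+\Delta^{-2})$.
3. We prove that both terms are necessary up to logarithms when $K$ is at most polylogarithmic or $L$ is at least polylogarithmic (Theorem 6.7). In the remaining range, the second term is determined only up to a factor $K$.

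## 2. Related Literature

**Bandits with noncompliance.** The problem goes back to Della Penna, Reid and Balduzzi [2] and Kallus [3]. We take from [1] the model, uniform exploration in doubling phases, and the principle of abstaining in uncertified contexts. The BRACE certificate estimates each compliance row in $\ell_1$, which requires order $K^2L^2$ observations per context. Its intervals also contain a term of order $S/\sqrt t$. Neither cost appears in (1), but we compare with (1) as stated.

**Adaptive instrumental-variable designs.** Zhao, Jun, Fiez and Jain [4] study pure exploration under confounding without contexts. Their interval for an unknown first stage carries a factor equal to the square root of the dimension. Their designs exploit unequal gaps, whereas our optimality claim is minimax. Oprescu, Cho and Kallus [5] obtain asymptotic efficiency and asymptotic confidence sequences for a binary instrument, under rate conditions on nuisance estimators. Our guarantees hold in finite samples without such conditions.

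**Many discrete covariates.** Without hidden confounding, Zeng, Balakrishnan, Han and Kennedy [6] show that the mean squared error for an average treatment effect with $S$ strata and $t$ observations is $1/t+S^2/t^2$, up to logarithms. Tan and Syrgkanis [7] report closing the logarithmic gap. This is the closest precedent for an additive rate. It involves two treatments and no compliance matrix. Our Proposition 6.5 uses moment matching as in [6, 8], including the device from [6] of varying a nuisance parameter together with the stratum mass.

**Debiasing with predictable weights.** The split into a martingale and a bias with an observed coefficient is the online debiasing idea of Deshpande, Mackey, Syrgkanis and Taddy [9]. Repeated corrections also appear in higher-order influence functions [10] and iterative sketching [11]. Sample sizes per row that are only logarithmic in the dimension are known for discounted Markov chains [12]. There the empirical inverse is automatically bounded in $\ell_\infty$. Lemma 5.1 does without that property.

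**Policy identification and query complexity.** For contextual bandits under direct control, see [13, 14]. Our lower bounds use the standard bandit change of measure [15]. They also use a direct product argument of the kind given by Shaltiel [16], and adapt the butterfly routing that Göös and Rubinstein [17] used for the End-of-Line problem.

## 3. Discrete-Context Model and Identification

Units arrive i.i.d. Each has a context $W\sim\nu$ in a finite or countable set, a compliance type $\mathsf C:[K]\to[K]$, and potential rewards $Y(1),\dots,Y(K)\in[0,1]$, where $K\ge2$. The learner sees $W$, recommends $Z\in[K]$, and observes $X=\mathsf C(Z)$ and $Y=Y(X)$. Define
$$P(w)_{zx}=\mathbb P(\mathsf C(z)=x\mid w),\qquad g_z(w)=\mathbb E[Y(\mathsf C(z))\mid w],\qquad \mu_x(w)=\mathbb E[Y(x)\mid w].$$
A treatment policy $\pi$ has value $V(\pi)=\sum_w\nu(w)\mu_{\pi(w)}(w)$. The class $\Pi$ is finite, and $\Delta$ is the difference between the values of its best two policies.

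**Assumption 3.1 (Contextual homogeneity [1]).** For all $w,x,x'$, almost surely $\mathbb E[Y(x)-Y(x')\mid w,\mathsf C]=\mu_x(w)-\mu_{x'}(w)$.

**Lemma 3.2 ([1, Lemma 4.3]).** Under Assumption 3.1, $g(w)=P(w)\mu(w)$.

*Proof.* The variable $\mathbb E[Y(x)\mid w,\mathsf C]-\mu_x(w)$ has mean zero and does not depend on $x$. Evaluate it at $x=\mathsf C(z)$ and take expectations. ∎

Write $\|A\|_\infty$ and $\|A\|_{2,\infty}$ for the largest $\ell_1$ and $\ell_2$ norms of a row of $A$. For $K\times K$ matrices,
$$\|A\|_{2,\infty}\le\|A\|_\infty\le\sqrt K\|A\|_{2,\infty},\qquad \|BA\|_{2,\infty}\le\|B\|_\infty\|A\|_{2,\infty}.\tag{2}$$
Set $L(w)=\|P(w)^{-1}\|_\infty\ge1$ and $\Lambda(w)=\|P(w)^{-1}\|_{2,\infty}\le L(w)$. Both are infinite if $P(w)$ is singular.

The symbol $\lesssim$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ in our results hide powers of $\log(KSL/(\Delta\delta))$, but never $\log|\Pi|$.

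## 4. The TRACE Algorithm

Recommendations are uniform on $[K]$. Phase $r\ge1$ ends at time $t=2^r$ and uses all data so far. Put
$$\ell=\lceil\log_2(8Kt/\delta)\rceil,\qquad \iota=\log(32|\Pi|r^3/\delta).$$
Let $\hat\nu$ be the empirical context law, $n(w,z)$ the count of the pair $(w,z)$, and $m(w)=\min_z n(w,z)$. We omit $w$ when the context is fixed.

**Folds.** For $i\le m$, *sweep* $i$ consists of the $i$th observation of each recommendation. If $m\ge4\ell$, form consecutive disjoint folds $j=0,\dots,\ell$ containing
$$m_j=\Big\lfloor \frac m{2^{j+2}}+\frac m{2\ell+2}\Big\rfloor\ \ge\ \max\Big\{\frac m{2^{j+3}},\frac m{8\ell}\Big\}\tag{3}$$
sweeps. These sizes sum to at most $m$. Let $\hat P_j$ and $\hat g_j$ be the empirical versions of $P$ and $g$ on fold $j$. Call the context *usable* if $m\ge4\ell$ and $\hat P_0$ is invertible.

**Telescoping residuals.** In a usable context, start from $R_0=I$ and compute, for $j=1,\dots,\ell$,
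$$H_j=R_{j-1}\hat P_0^{-1},\qquad R_j=R_{j-1}-H_j\hat P_j.$$
The estimate and its variance proxy are
$$\hat\mu=\sum_{j=1}^\ell H_j\hat g_j,\qquad v=\sum_{j=1}^\ell\frac{\|H_j\|_{2,\infty}^2}{m_j}.$$
Since $\sum_jH_j\hat P_j=I-R_\ell$,
$$\hat\mu-\mu=\sum_{j=1}^\ell H_j(\hat g_j-\hat P_j\mu)-R_\ell\mu.\tag{4}$$
The weight $H_j$ uses only earlier folds, so the sum is a martingale. Each coordinate of the last term is bounded by the observed number $\|R_\ell\|_\infty$.

**Certification and intervals.** For $\lambda\in\{2,4,\dots,2^r\}$, let $\mathcal C_\lambda$ be the set of usable contexts with
$$\|R_\ell(w)\|_\infty\le\frac1t,\qquad v(w)\le\kappa_\lambda(w):=\min\Big\{\frac1{8\ell},\frac1{\lambda\hat\nu(w)}\Big\}.$$
Define $\hat V_\lambda(\pi)=\sum_{w\in\mathcal C_\lambda}\hat\nu(w)\hat\mu_{\pi(w)}(w)$ and
$$\rho(\lambda)=\frac\iota\lambda+\frac\lambda2\sum_{w\in\mathcal C_\lambda}\hat\nu(w)^2v(w)+3\hat\nu(\mathcal C_\lambda^c)+2\sqrt{\frac\iota t}.\tag{5}$$

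> **Algorithm 1: TRACE.** Input: $\Pi$ and $\delta\in(0,1)$.
>
> 1. Recommend uniformly at random.
> 2. At the end of phase $r$, choose the $\lambda$ minimizing (5). Call the resulting estimate $\hat V_r$ and radius $\rho_r$.
> 3. **INF:** display $[\hat V_r(\pi)-\rho_r,\hat V_r(\pi)+\rho_r]\cap[0,1]$ until the next phase ends.
> 4. **TRT:** stop and return $\hat\pi$ if $\hat V_r(\hat\pi)-\hat V_r(\pi)>2\rho_r$ for every $\pi\ne\hat\pi$.

## 5. Theoretical Guarantees

Fix a phase, and call the sequence of contexts and recommendations up to time $t$ the *design*. Given the design, the observations are independent and the sweeps within a context are i.i.d.

We first show that certification succeeds early. Fix a context with invertible $P$ and put $F_j=I-P^{-1}\hat P_j$. The norm $\|F_j\|_\infty$ can be large when $m\ll K$, so we bound products directly. Call a word $\mathbf j=(j_1,\dots,j_d)$ over $\{0,\dots,\ell\}$ *admissible* if its nonzero letters strictly increase. Write $F_{\mathbf j}=F_{j_1}\cdots F_{j_d}$.

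**Lemma 5.1 (Concentration of products).** Condition on a design with $m\ge2^{21}L(w)^2\ell^2$. With probability at least $1-4^{-\ell}$, every admissible word of every length $d$ satisfies
$$\|F_{\mathbf j}A\|_{2,\infty}\le5^{-d}\|A\|_{2,\infty}\qquad\text{for }A\in\{I,P^{-1}\}.$$

*Proof.* Write $L=L(w)$ and $m_*=m/(8\ell)\ge2^{18}L^2\ell$. Rescale $A$ so that $\|A\|_{2,\infty}=1$. Let $E_i$ be the zero-one matrix whose row $z$ marks the treatment received under $z$ in sweep $i$. The matrices $\Xi_i=P^{-1}(P-E_i)$ are independent and centered, and $\|\Xi_i\|_\infty\le2L$. Their average over fold $j$ is $F_j$.

Fix a row $x$ and a word of length $1\le d\le\ell$. The vector $e_x^\top F_{\mathbf j}A$ is the average of $e_x^\top\Xi_{i_1}\cdots\Xi_{i_d}A$ over independent indices, each uniform in its fold. By (2), each of these vectors has Euclidean norm at most $(2L)^d$.

Let $q=\lceil\ell/d\rceil$ and $s=qd\in[\ell,2\ell]$. Expand $\|e_x^\top F_{\mathbf j}A\|_2^{2q}$ as an average, over $2s$ independent indices, of products of $q$ inner products. If some index value occurs exactly once, the product is linear in that $\Xi_i$ and has mean zero. Otherwise at least $s$ indices repeat an earlier value. This has probability at most $\binom{2s}{s}(2s/m_*)^s\le(8s/m_*)^s$. Hence
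$$\mathbb E\|e_x^\top F_{\mathbf j}A\|_2^{2q}\le(32sL^2/m_*)^s.$$
By Markov's inequality, the norm exceeds $10^{-d}$ with probability at most $(3200sL^2/m_*)^s\le32^{-\ell}$.

An admissible word of given length is determined by its set of nonzero letters and their positions. So there are at most $2\cdot4^\ell$ such words of length at most $\ell$. A union bound over words, rows and the two choices of $A$ costs $4K4^\ell32^{-\ell}\le4^{-\ell}$.

On the remaining event, an admissible word of length $\ell$ has $\|F_{\mathbf j}\|_\infty\le\sqrt K10^{-\ell}\le5^{-\ell}$. Cut a longer word into blocks of length $\ell$ followed by a shorter block. Each block is admissible, and (2) completes the proof. ∎

**Proposition 5.2 (Early certification).** On the event of Lemma 5.1, the context is usable, $\|R_\ell\|_\infty\le1/t$, and $v\le50\Lambda(w)^2/m$.

*Proof.* The series $\sum_dF_0^d$ converges, so $\hat P_0=P(I-F_0)$ is invertible. Also $I-\hat P_0^{-1}\hat P_i=(I-F_0)^{-1}(F_i-F_0)$. With factors ordered from left to right,
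$$R_j=\prod_{i=1}^j\big[(I-F_0)^{-1}(F_i-F_0)\big],\qquad H_j=R_{j-1}(I-F_0)^{-1}P^{-1}.$$
Expanding each $(I-F_0)^{-1}$ produces only admissible words. When we sum the bounds of Lemma 5.1, each such inverse contributes $5/4$ and each difference contributes $2/5$. Thus
$$\|R_j\|_{2,\infty}\le2^{-j},\qquad\|H_j\|_{2,\infty}\le\tfrac54\,2^{1-j}\Lambda(w).$$
It follows that $\|R_\ell\|_\infty\le\sqrt K2^{-\ell}\le1/t$. By (3), $v\le\sum_{j\ge1}50\cdot2^{-j}\Lambda(w)^2/m$. ∎

Certification uses the same data as the estimate. The next result accounts for this selection and assumes nothing about the rank of $P(w)$.

**Proposition 5.3 (Coverage).** In phase $r$, with probability at least $1-\delta/(8t)-\delta/(8r^2)$, we have $|\hat V_\lambda(\pi)-V(\pi)|\le\rho(\lambda)$ for all $\pi$ and $\lambda$.

*Proof.* Condition on the design and fix $\lambda$. In a usable context, let $\tilde H_j=H_j$ if $\sum_{i\le j}\|H_i\|_{2,\infty}^2/m_i\le\kappa_\lambda$, and let $\tilde H_j=0$ otherwise. Set
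$$\xi=\sum_j\tilde H_j(\hat g_j-\hat P_j\mu),\qquad\tilde v=\sum_j\|\tilde H_j\|_{2,\infty}^2/m_j\le\kappa_\lambda.$$
In other contexts set $\xi=0$ and $\tilde v=0$. No truncation occurs on $\mathcal C_\lambda$.

Given $(W,Z)$, the residual $Y-\mu_X(W)$ lies in $[-1,1]$ and is centered by Lemma 3.2. Usability and $\tilde H_j$ depend only on folds before $j$. Applying Hoeffding's lemma one fold at a time gives
$$\mathbb E\exp\big(\theta\xi_x(w)-\theta^2\tilde v(w)/2\big)\le1\qquad(\theta\in\mathbb R).\tag{6}$$

We use three estimates. First, (6) and $\tilde v\le1/(8\ell)$ give $\mathbb P(|\xi_x(w)|>1)\le2e^{-4\ell}$. At most $t$ contexts have been seen. So $|\xi_x(w)|\le1$ for all $x,w,\lambda$, except with probability $2Ktre^{-4\ell}\le\delta/(8t)$.

Second, multiply (6) over the independent contexts with $\theta=\pm\lambda\hat\nu(w)$. Except with probability $2e^{-\iota}$,
$$\Big|\sum_w\hat\nu(w)\xi_{\pi(w)}(w)\Big|\le\frac\iota\lambda+\frac\lambda2\sum_w\hat\nu(w)^2\tilde v(w)\le\frac\iota\lambda+\frac\lambda2\sum_{\mathcal C_\lambda}\hat\nu^2v+\frac12\hat\nu(\mathcal C_\lambda^c).$$

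Third, Hoeffding's inequality for the contexts gives $|\sum_w(\hat\nu(w)-\nu(w))\mu_{\pi(w)}(w)|\le\sqrt{\iota/(2t)}$, except with probability $2e^{-\iota}$. The last two estimates therefore hold for all $\pi$ and $\lambda$, except with probability $4r|\Pi|e^{-\iota}=\delta/(8r^2)$.

By (4), with the subscript $\pi$ denoting coordinate $\pi(w)$,
$$\hat V_\lambda(\pi)-\sum_w\hat\nu\mu_\pi=\sum_w\hat\nu\xi_\pi-\sum_{\mathcal C_\lambda}\hat\nu(R_\ell\mu)_\pi-\sum_{\mathcal C_\lambda^c}\hat\nu(\xi_\pi+\mu_\pi).$$
The last two sums are at most $1/t$ and $2\hat\nu(\mathcal C_\lambda^c)$ in absolute value. Adding the bounds gives (5). ∎

Call a context *resolved* in phase $r$ if $t\nu(w)\ge2^{22}KL(w)^2\ell^2$. This notion is used only in the analysis. For a set $G$ of contexts, put
$$\Sigma(G)=1+K\sum_{w\in G}\nu(w)\Lambda(w)^2.$$

**Theorem 5.4 (Additive guarantees).** Under Assumption 3.1 alone, the following hold together with probability at least $1-\delta$.

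1. **Validity (INF).** Every displayed interval contains its policy value.
2. **Width (INF).** For every phase and every set $G$ of resolved contexts,
$$\min\{\rho_r,1\}\lesssim\sqrt{\frac{\Sigma(G)\,\iota}{t}}+\nu(G^c).$$
3. **Identification (TRT).** Suppose $\Delta>0$. TRACE returns no policy other than the optimum. There are absolute constants $c,C>0$ such that, for every finite $G$ with $\nu(G^c)\le c\Delta$, it stops no later than the first phase end with
$$t\ge C\Big(\frac{\Sigma(G)\,\iota}{\Delta^2}+K\ell^2\max_{w\in G}\frac{L(w)^2}{\nu(w)}\Big).$$
In particular, if there are $S$ contexts and $L(w)\le L$ for all $w$, then
$$\tau_{\rm str}=\tilde O\Big(KL^2\Big[\frac{\log(|\Pi|/\delta)}{\Delta^2}+\min\Big\{\frac1{\nu_{\min}},\frac S\Delta\Big\}\Big]\Big).\tag{7}$$

*Proof.* Let $G_r$ be the set of resolved contexts. It is deterministic and has at most $t$ elements. In each phase, intersect the event of Proposition 5.3 with three others.

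- For all $w\in G_r$ and all $z$, the count $n(w,z)$ is within a factor 2 of $t\nu(w)/K$. By Chernoff's bound this fails with probability at most $2Kt\exp(-2^{19}\ell^2)\le\delta/(8t)$.
- The event of Lemma 5.1 holds in every $w\in G_r$. Given the first event, this fails with probability at most $t4^{-\ell}\le\delta/(8t)$.
- $\hat\nu(G_r^c)\le\nu(G_r^c)+\sqrt{\iota/(2t)}$. This fails with probability at most $e^{-\iota}\le\delta/(32r^2)$.

The total failure probability over all phases is at most $3\delta/8+(5\delta/32)\sum_rr^{-2}<\delta$. This proves Item 1.

For $w\in G_r$, Proposition 5.2 gives $\|R_\ell\|_\infty\le1/t$, $v\le1/(8\ell)$ and $\hat\nu v\le200K\Lambda(w)^2/t$. Such a context is certified exactly when $\lambda\hat\nu v\le1$. Its contribution to (5) is therefore at most
$$3\hat\nu\min\{1,\lambda\hat\nu v\}\le6\nu(w)\min\{1,200\lambda K\Lambda(w)^2/t\}.$$
Any other context contributes at most $3\hat\nu(w)$. So for every $G\subseteq G_r$,
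$$\rho(\lambda)\lesssim\iota/\lambda+\lambda\Sigma(G)/t+\nu(G^c)+\sqrt{\iota/t}.$$
If $\Sigma(G)\iota>t$, Item 2 is trivial. Otherwise $\sqrt{\iota t/\Sigma(G)}$ lies in $[2,t]$, and a grid point within a factor 2 of it gives Item 2.

Item 1 rules out a wrong output, and it forces stopping once $\rho_r<\Delta/4$. Item 2 then gives the stopping bound. For (7), take $G=\{w:\nu(w)\ge c\Delta/S\}$. ∎

**Remark 5.5 (Comparison with BRACE).** Since $\log|\Pi|\le S\log K\le(\log K)/\nu_{\min}$, the rate (7) is never worse than (1), up to logarithms. For a class of polynomial size, it is smaller by a factor of at least $\min\{1/\nu_{\min},1/\Delta^2\}$, again up to logarithms. Item 3 also replaces the worst-case $L^2$ in the leading term by an average of $\Lambda(w)^2$. Contexts outside $G$ may be singular, arbitrarily rare, or infinite in number.

## 6. Lower Bounds

Fix parameters satisfying
$$K,L\ge2,\qquad K\le N\le K^S,\qquad0<\nu_0\le1/S,\qquad\delta\le1/10,\qquad\Delta\le c_0/\log K,\tag{8}$$
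where $c_0$ is a small absolute constant. Call a population on $[S]$ *eligible* for $\Pi$ if:

- Assumption 3.1 holds;
- every context of positive mass has $\nu(w)\ge\nu_0$ and $L(w)\le L$;
- the policy gap is at least $\Delta$.

Let $T^\star$ be the least $T$ such that, for every $\Pi$ with $|\Pi|\le N$, some algorithm using $T$ rounds returns the optimum with probability at least $1-\delta$ on every eligible population. The algorithm may be adaptive and may know all the parameters in (8). Put
$$M=\min\{1/\nu_0,\ S/\Delta\},\qquad k=\lceil\log_2(100KS)\rceil\ge8.$$

All our examples use the following populations.

**Lemma 6.1 (Realization).** Let $P$ be stochastic, $\mu\in[1/3,2/3]^K$ and $g=P\mu$. There is a homogeneous population with these parameters in which, given $Z=z$, the reward is Bernoulli$(g_z)$ and independent of $X$.

*Proof.* Draw a uniform sign $A$. Given $A$, draw all $\mathsf C(z)$ and $Y(x)$ independently, with
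$$\mathbb P(\mathsf C(z)=x\mid A)=P_{zx}\big(1+3A(\mu_x-g_z)\big),\qquad Y(x)\sim\mathrm{Bernoulli}(\mu_x-A/3).$$
These are valid distributions because $|\mu_x-g_z|\le1/3$ and $g=P\mu$. Mean treatment contrasts do not depend on $(A,\mathsf C)$, so homogeneity holds. Finally, $\mathbb E[A\mid\mathsf C(z)=x]=3(\mu_x-g_z)$, which gives $\mathbb E[Y\mid Z=z,X=x]=g_z$. ∎

A *probe* of a random object asks one of finitely many questions. Its answer, also from a finite set, depends on the question, the object and fresh randomness.

**Lemma 6.2 (Direct product; cf. [16]).** Suppose $s$ i.i.d. objects are probed adaptively, at most $m$ times each. Let $h_i$ be the record of the probes to object $i$. The posterior is a product whose $i$th factor depends only on $h_i$. If $\phi\ge0$ and $\mathbb E\phi(h)\le p$ for every procedure making at most $m$ probes to a single object, then $\mathbb E\prod_i\phi(h_i)\le p^s$.

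*Proof.* The likelihood factorizes, which gives the first claim. Let $\Phi(h)$ be the largest conditional expectation of $\phi$ attainable by continuing from $h$ within the budget, with stopping allowed. Then $\phi\le\Phi$ and $\Phi(\varnothing)\le p$. Each probe changes one factor of $\prod_i\Phi(h_i)$ and cannot increase its conditional mean. The product is therefore a supermartingale. ∎

### 6.1 The Cost of Accuracy

**Proposition 6.3.** $\displaystyle T^\star\gtrsim\frac{KL^2}{\Delta^2}\Big(\log\frac1\delta+\frac{\log N}{\log^3K}\Big)$.

*Proof.* Let $\epsilon=2/L$ and $P=\epsilon I+(1-\epsilon)\mathbf 1\mathbf 1^\top/K$. Its inverse is $\epsilon^{-1}(I-(1-\epsilon)\mathbf 1\mathbf 1^\top/K)$, which has norm at most $L$. For $\gamma\le1/6$, a context with *label* $x$ has $\mu=\mathbf 1/2+\gamma(e_x-\mathbf 1/K)$. Hence $g=\mathbf 1/2+\epsilon\gamma(e_x-\mathbf 1/K)$.

For one such context, let $\mathbb P_x$ be the law of the transcript. Let $\mathbb P_0$ be the law with the same $P$ and all reward means equal to $1/2-\epsilon\gamma/K$. If $n_x$ counts recommendations of $x$, the chain rule gives
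$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le5\epsilon^2\gamma^2\,\mathbb E_0n_x.\tag{9}$$

Take one context, $\gamma=\Delta$ and the $K$ constant policies. Let $\hat x$ be the output of a correct algorithm after $T$ rounds. The numbers $\mathbb P_0(\hat x=x)+\mathbb E_0n_x/(2T)$ sum to $3/2$. So some $x$ has $\mathbb P_0(\hat x\ne x)\ge1/4$ and $\mathbb E_0n_x\le3T/K$. Since $\mathbb P_x(\hat x\ne x)\le\delta\le1/10$, data processing and (9) give $\epsilon^2\Delta^2T/K\gtrsim\log(1/\delta)$.

Next take $s=\lfloor\log N/\log K\rfloor\le S$ equally likely contexts. Choose $\beta=c/\log K$, with the absolute constant $c$ small enough that $\beta\log(eK/\beta)\le1/100$. A Hamming ball of radius $\beta s$ in $[K]^s$ has at most $(eK/\beta)^{\beta s}\le e^{s/100}$ points. Greedy packing gives a class $\Pi\subseteq[K]^s$ of density at least $e^{-s/100}$, with pairwise distances above $\beta s$. Set $\gamma=\Delta/\beta$, which is at most $1/6$ by (8). Each labeling in $\Pi$ then defines an eligible population whose optimum is that labeling.

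Let $m=\lfloor K/(40\epsilon^2\gamma^2)\rfloor\ge1$. By (9) and Pinsker's inequality, $m$ observations identify a uniform label with probability at most $1/K+\sqrt{5\epsilon^2\gamma^2m/(2K)}\le3/4$.

Draw all labels uniformly and suppose $T\le sm/2$. At least $s/2$ contexts receive at most $m$ visits. Condition on the context sequence and on the other labels, and apply Lemma 6.2 with $\phi$ equal to the largest posterior probability of a label. The whole labeling is recovered with probability at most $(3/4)^{s/2}$. A correct algorithm would recover it with probability at least $0.9e^{-s/100}$, which is larger. Hence $T^\star>sm/2$, which gives the second term. ∎

### 6.2 The Cost of Many Contexts

Fix $U\ge1$. A *cell* is a triple $(u,P,\mu)$ with $1\le u\le U$, $\|P^{-1}\|_\infty\le L$ and $\mu\in[1/3,2/3]^K$. A probe of a cell names a recommendation. With probability $u/U$ it returns a draw of $(X,Y)$ from Lemma 6.1, and otherwise it returns a blank.

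Two priors $\mathsf Q_+,\mathsf Q_-$ on cells are *$m$-hidden* if every procedure making at most $m$ probes has transcript laws within total variation $2^{-k}$ under the two priors.

**Lemma 6.4 (From cells to populations).** Suppose $\mathsf Q_\pm$ are $m$-hidden, with $k\le m\le UKL^2$, and satisfy $\mathbb E_\pm u^2\lesssim1$ and $\pm\mathbb E_\pm[u(\mu_1-\mu_2)]\ge1/18$. Then $T^\star\gtrsim mM/U$.

*Proof.* Let $s=\lfloor\Delta M/2\rfloor\le S/2$. If $s$ is below a large absolute constant, then $mM/U\lesssim KL^2/\Delta$ and Proposition 6.3 applies. Otherwise put $b=100\Delta/s\in[200/M,400/M]$, and let $\Pi$ consist of the constant policies 1 and 2.

Draw $s$ independent cells from $\mathsf Q_\pm$ and give cell $w$ weight $bu_w$. Add a context of weight 1 with $P=I$ and $\mu=\mathbf 1/2$. Normalize the weights to obtain $\nu$. By Chebyshev's inequality, with probability at least $0.99$,
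$$\sum_wu_w\lesssim s,\qquad\pm\sum_wu_w\big(\mu_1(w)-\mu_2(w)\big)\ge s/36.$$
For small $c_0$, the total weight is then at most 2. Every mass is at least $\nu_0$ and the gap is at least $bs/72\ge\Delta$. So the population is eligible, and its optimum reveals the sign.

We simulate a correct $T$-round algorithm with independent Poisson clocks, of rate $bU$ for each cell and rate 1 for the added context. When a cell rings, probe it with the recommendation the algorithm would make there. Discard the ring if the answer is blank. The retained rings have exactly the law of the bandit problem. Abort at time $100T$, or if any cell rings more than $m$ times.

The added context alone supplies $T$ rounds by time $100T$, except with probability $0.02$. If $100TbU\le m/(2e)$, a Poisson tail bound shows that some cell exceeds $m$ rings with probability at most $s2^{-m}\le0.01$. We would then recover the sign with probability above $0.8$ under each prior, using at most $m$ probes per cell.

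But changing the prior of a single cell changes the transcript law by at most $2^{-k}$, because the other cells can be simulated. Changing all $s$ priors in turn changes it by at most $s2^{-k}\le0.01$. This is a contradiction, so $T>m/(200ebU)\gtrsim mM/U$. ∎

**Proposition 6.5 (Two active treatments).** $T^\star\gtrsim L^2M/k^{11}$.

*Proof.* Take the nodes $a_i=2i^3$ for $1\le i\le n=2k+1$. Their Lagrange weights for evaluation at zero are $\omega_i=\prod_{j\ne i}(1-i^3/j^3)^{-1}$. We have
$$\prod_{j\ne i}|1-i^2/j^2|^{-1}=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2.$$
For positive $y\ne1$, the ratio $(1-y^3)/(1-y^2)$ is at least 1, and it is at least $3/2$ when $y>1$. Hence $|\omega_i|\le2(2/3)^{i-1}$ and $1\le\|\omega\|_1\le6$.

Let $(a,\zeta)=(a_i,\operatorname{sign}\omega_i)$ with probability $|\omega_i|/\|\omega\|_1$. Then $2\le a\le54k^3$, $\mathbb Ea^4\lesssim1$, and
$$\mathbb E[\zeta p(a)]=p(0)/\|\omega\|_1\quad\text{for every polynomial $p$ of degree at most }2k.\tag{10}$$

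Under $\mathsf Q_\pm$, put $\theta=\pm\zeta$ and
$$P=\frac12\begin{pmatrix}1+\alpha&1-\alpha\\1-\alpha&1+\alpha\end{pmatrix}\oplus I_{K-2},\qquad\mu=\frac12\mathbf 1+\frac\theta6(e_1-e_2).$$
Here $\alpha\in(0,1]$ and $u$ are functions of $a$ chosen below, and $\|P^{-1}\|_\infty=1/\alpha$. Code a nonblank answer to $z=1$ by two signs $(\eta,\eta')$. Its probability is
$$\frac u{4U}(1+\eta\alpha)(1+\eta'\alpha\theta/3).\tag{11}$$
Recommendation 2 reverses both signs, and nonblank answers to the other recommendations have a known law. So it suffices to consider $m$ independent probes with $z=1$.

*First choice.* Let $u=(a-1)^2$, $U=(54k^3)^2$, $\alpha=a/(2a-2)\in(1/2,1]$ and $m=k$. Then (11) equals
$$(a-1+\eta a/2)(a-1+\eta'\theta a/6)/(4U),$$
and a blank has probability $1-(a-1)^2/U$. Every sequence of $k$ answers therefore has probability $p_0(a)+\theta p_1(a)$, for polynomials of degree at most $2k$ with $p_1(0)=0$. By (10), the two transcript laws coincide. Also by (10), $\pm\mathbb E_\pm[u(\mu_1-\mu_2)]\ge1/18$. Lemma 6.4 gives $T^\star\gtrsim M/k^5$. This proves the claim when $L\le Ck^3$, for any absolute constant $C$.

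*Second choice.* If $L>Ck^3$ with $C$ large, let $u=U=1$ and $\alpha=a/L\le\bar\alpha:=54k^3/L$. Take $m=\lfloor k/(4e\bar\alpha^2)\rfloor\ge k$. The mean condition again follows from (10).

Let $f_\pm$ be the transcript densities relative to the uniform law on $\{\pm1\}^{2m}$. A Fourier coefficient of $f_+-f_-$ of degree $j\ge1$ has absolute value at most $2|\mathbb E\zeta\alpha^j|$. This vanishes for $j\le2k$. By Parseval's identity,
$$\|f_+-f_-\|_2^2\le4\sum_{j>2k}\binom{2m}j\bar\alpha^{2j}\le4\sum_{j>2k}\Big(\frac{2em\bar\alpha^2}j\Big)^j\le4\cdot4^{-2k}.$$
The priors are thus $m$-hidden, and Lemma 6.4 gives $T^\star\gtrsim L^2M/k^5$. ∎

In these examples the learner knows which two recommendations matter. To gain a factor $K$, we must hide the relevant recommendation while keeping the whole compliance matrix well conditioned.

**Proposition 6.6 (Hidden recommendations).** If $K\ge32k^3$ and $L\ge100k^2$, then $T^\star\gtrsim KL^2M/k^6$.

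*Proof.* Let $n=2^h\ge4$ be the largest power of two not exceeding $K/(8k^3)$.

*Step 1: a network that hides one sign.* The network has sources indexed by $\{0,1\}^h$ and sinks indexed by the $n-1$ nonzero strings. Between them are $h$ layers of $n$ nodes, and each node has $k$ slots. In layer $e$, the route from a source to a sink visits the node formed by the first $e$ bits of the sink and the last $h-e$ bits of the source.

Choose distinct sources $a_+,a_-$ uniformly, and map the other sources to sinks by a uniform injection. Condition on each node lying on at most $k-1$ of these routes. At each node, assign distinct slots to its routes uniformly.

The conditioning event has probability at least $1/2$. Indeed, sending $a_+$ to the zero string and $a_-$ to the unused sink extends the injection to a uniform permutation. A node in layer $e$ connects $2^e$ sources to a fraction $2^{-e}$ of the destinations. It lies on $k$ or more routes with probability at most $\binom{2^e}k2^{-ek}\le1/k!$. Finally, $nh/k!\le k2^k/k!\le1/2$.

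Given a sign $\sigma$, form a *configuration* $\Gamma$ by routing $a_{-\sigma}$ to the unused sink through uniformly chosen free slots. The source $a_\sigma$ stays unrouted. The configuration records the routes and their slots, but not which route was added last.

Without the conditioning, $\Gamma$ would be a uniform routing of all but one source, with $a_{-\sigma}$ uniform among the $n-1$ routed sources. Its slot assignment is uniform whichever route comes last. So for fixed $\sigma$ there are weights $q(\Gamma)$, summing to at most one, with
$$\mathbb P(\Gamma,\ a_{-\sigma}=a)\le\frac{2q(\Gamma)}{n-1}\quad\text{for every routed source }a.\tag{12}$$

*Step 2: a linear system.* Give the network one variable for each slot and each sink, and two terminal variables $\theta_{\rm in},\theta_{\rm out}$. Give it one row, meaning a linear form in these variables, for each source and each slot:

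- the row of a routed source or occupied slot is the next variable on its route;
- the row of an unoccupied slot is its own variable;
- the row of the unrouted source is $\theta_{\rm in}-\sigma\theta_{\rm out}$.

The first two kinds of row form a permutation matrix on the nonterminal variables.

Chain $k$ independent networks with uniform signs $\sigma_1,\dots,\sigma_k$, where network $i$ has terminals $\theta_{i-1},\theta_i$. Add an anchor row $\theta_k$. The result is a square matrix $B$ of order $d=k(n+nhk)+1\le K/2$. Up to reordering, $B$ is the direct sum of a permutation matrix and a bidiagonal matrix of order $k+1$ with nonzero entries $\pm1$. Hence $\|B^{-1}\|_\infty\le k+1$. The solution of $B\theta=e_{\rm anchor}$ has entries in $\{0,\pm1\}$ and satisfies $\theta_0=\prod_i\sigma_i$.

A source or node has at most two successors. So each row $i$ is supported, in all configurations, on a fixed set $D_i$ of at most $2k+2$ variables.

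*Step 3: a cell.* Number the rows and the variables by $[d]$ in a fixed way. Let $Q=\frac34I+\frac14Q'$, where row $i$ of $Q'$ is the uniform distribution on $D_i$. Then $\|Q^{-1}\|_\infty\le2$, and $Q_{ij}\ge1/(10k)$ for $j\in D_i$. Put $\epsilon=4k/L\le1/(20k)$. For recommendations $(i,\eta)$ and treatments $(j,\eta')$ in $[d]\times\{\pm1\}$, define
$$P_{(i,\eta),(j,\eta')}=\tfrac12\big(Q_{ij}+\eta\eta'\epsilon B_{ij}\big),\qquad\mu_{(j,\eta')}=\tfrac12+\tfrac16\eta'\theta_j.$$
This matrix is stochastic. Multiplication shows that its inverse has entries $\frac12\big((Q^{-1})_{ji}+\eta\eta'\epsilon^{-1}(B^{-1})_{ji}\big)$. Therefore $\|P^{-1}\|_\infty\le2+(k+1)/\epsilon\le L$.

Pad to order $K$ with an identity block and means $1/2$, and take $u=U=1$. Call the two treatments attached to $\theta_0$ treatments 1 and 2, so that $\mu_1-\mu_2=\theta_0/3$. Let $\mathsf Q_\pm$ be the law of the cell given $\theta_0=\pm1$.

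We have $g_{(i,\eta)}=\frac12+\frac16\eta\epsilon(B\theta)_i$. So outside the anchor row the reward is a fair coin, and the answer to $(i,\eta)$ depends only on row $i$ of $B$. Answers from the anchor and the padding have fixed laws.

*Step 4: one network is hard to read.* Let $m=\lfloor n/(2000k\epsilon^2)\rfloor$. Then $k\le m\le KL^2$ and $m\gtrsim KL^2/k^6$. Fix a procedure making at most $m$ probes to one network.

Define a reference network by omitting the last route and giving $a_\pm$ the rows $\theta_{\rm in}\mp\theta_{\rm out}$. It answers probes by the formula for $P$, with fair-coin rewards. Its law does not depend on $\sigma$. It differs from $\Gamma$ only in the rows of $a_{-\sigma}$ and of the slots on that route.

A changed row of $B$ moves by squared Euclidean distance at most 3, and the affected entries of $P$ are at least $1/(40k)$. Bounding KL by $\chi^2$, a probe of such a row contributes at most $60k\epsilon^2$ to the divergence of the transcript under $\Gamma$ from the transcript under the reference.

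For fixed $\Gamma$ and $\sigma$, distinct routes use disjoint rows, so their expected probe counts sum to at most $m$. By (12) and the chain rule, the average divergence is at most
$$60k\epsilon^2\cdot\frac{2m}{n-1}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the transcript law for each $\sigma$ is within total variation $1/4$ of the reference law. The laws for the two signs are thus within $1/2$ of each other. Equivalently, $\mathbb E\,|\mathbb E[\sigma\mid\text{transcript}]|\le1/2$.

*Step 5: the chain.* A procedure making $m$ probes to the cell makes at most $m$ to each network. Apply Lemma 6.2 with $\phi$ equal to the absolute posterior mean of a network's sign. It gives $\mathbb E\,|\mathbb E[\theta_0\mid\text{transcript}]|\le2^{-k}$. The left side is the total variation between the transcript laws under $\mathsf Q_+$ and $\mathsf Q_-$. These priors are therefore $m$-hidden, and Lemma 6.4 completes the proof. ∎

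### 6.3 The Minimax Rate

**Theorem 6.7 (Optimality).** Under (8),
$$T^\star\gtrsim\frac{KL^2}{\Delta^2}\Big(\log\frac1\delta+\frac{\log N}{\log^3K}\Big)+\frac{L^2M}{k^{11}}.$$
If $K\le32k^3$ or $L\ge100k^2$, the last term may be replaced by $KL^2M/k^{14}$. In either case,
$$T^\star=\tilde\Theta\Big(KL^2\Big[\frac{\log(N/\delta)}{\Delta^2}+\min\Big\{\frac1{\nu_0},\frac S\Delta\Big\}\Big]\Big),$$
and TRACE attains this rate without knowing $L$, $\nu_0$, $S$ or $\Delta$.

*Proof.* Propositions 6.3 and 6.5 give the first bound. If $K\le32k^3$, then $L^2M/k^{11}\gtrsim KL^2M/k^{14}$. If $K>32k^3$ and $L\ge100k^2$, use Proposition 6.6. The upper bound is (7). ∎

**Remark 6.8 (REC and TRT differ in sample complexity).** Under uniform exploration, $KY\,\mathbb I\{Z=\pi(W)\}$ is unbiased for the recommendation value of $\pi$ and has variance at most $K$. Bernstein's inequality gives the standard REC bound $O(K\log(N/\delta)/\Delta_{\rm rec}^2)$, where $\Delta_{\rm rec}$ is the recommendation gap. This bound does not involve $S$. By contrast, when context masses are unrestricted, TRT requires nearly $S/\Delta$ rounds even for $K=N=L=2$.

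## 7. Conclusion

Learning a treatment policy under noncompliance has two additive costs. Each context that cannot be ignored needs about $KL^2$ observations, and the population as a whole needs about $KL^2\log|\Pi|/\Delta^2$. TRACE attains both with uniform exploration, and its intervals remain valid when identification fails.

We have not optimized constants or logarithmic factors, and our optimality claim concerns worst cases. One parameter range remains open. When $K>32k^3$ and $2\le L<100k^2$, the first term is still tight up to logarithms, but our bounds on the second differ by a factor of about $K$.
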